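# The Price of Choosing Axes: Sharp Lower Bounds for Identified Coordinates in Latent Space Models of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent vectors of an inner-product network model are determined only up to an orthogonal transformation. Tian, Sun and He recently removed the eigengap assumption from the likelihood theory of this model by rotating the estimator onto the unknown true vectors. Can an identification convention, such as principal axes, varimax or anchor nodes, replace this oracle rotation? We answer for all conventions and all estimators at once, in fixed dimension $k$ and for canonical exponential-family edges.

First, if $k\ge2$, no convention with finite residual ambiguity permits uniformly consistent estimation. Second, let the latent vectors be sampled from a bounded density that is an equivariant Lipschitz image of a Gaussian. Then the best mean squared error per node has order $n^{-1/2}$, $n^{-1}\log n$, or the oracle order $n^{-1}$, according to a topological index of the symmetries of the density. For rotation-invariant densities with $k\ge 2$, and coordinates reported up to signs or signed permutations, the order is $n^{-1}\log n$. Third, for unit-variance Gaussian edges and standard Gaussian latent vectors in the plane, reported up to signs, the optimum is $(1/4+o(1))\,n^{-1}\log n$, and principal axes attain it. Finally, for the bounded densities with finite index, the oracle error bound $n^{-1/2}\log n$ fails with probability $n^{-1/2+o(1)}$ under the best convention, although a suitable convention preserves the oracle limit law.

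## 1. Introduction

Latent space models place each node of a network at a point of a low-dimensional space and let each edge depend on the positions of its endpoints [12, 16]. The fitted positions are plotted, interpreted and used as covariates. When edges depend on inner products, the data determine the positions only up to a common orthogonal transformation. Anyone who reports coordinates must therefore choose axes.

In this work, we study the statistical cost of that choice. One line of research imposes an identification convention, as in factor analysis [2]. Li et al. [15] use principal axes and prove asymptotic normality of the maximum likelihood estimator (MLE) when the limiting latent covariance has distinct eigenvalues. Another line compares the estimator with the truth after the best orthogonal alignment. Tian, Sun and He [20] take this route and obtain an error bound of order $n^{-1/2}\log n$, and asymptotic normality, with no eigengap. Their aligning rotation depends on the true vectors and cannot be computed.

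One may hope that the eigengap is a defect of principal axes alone, and that a better convention would give the guarantees of [20] for coordinates that can be reported. Deciding this poses two difficulties. A convention is an arbitrary measurable function, so perturbation expansions do not apply. It also depends on $nk$ numbers, so topological arguments must have constants free of the dimension. Our contributions are as follows.

1. *Optimal rates.* For $k\ge2$, every convention with finite residual ambiguity fails in the worst case over the parameters of [20] (Theorem 1). For latent vectors sampled from a bounded law satisfying Condition 2, we find the optimal order of the mean squared error for every closed group of tolerated ambiguities (Theorem 2). Exactly three orders occur.
2. *An exact constant.* In the planar Gaussian model with sign ambiguity, the optimal risk is asymptotic to $\log n/(4n)$ (Theorem 3). Principal axes attain it, although the population eigenvalues are equal.
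3. *Tails and limit laws.* Under Condition 2 and a finite index, the probability $1-O(n^{-\varepsilon})$ attached to the error bound of [20] can be kept, for root mean squared error, when $\varepsilon<1/2$. It cannot be kept when $\varepsilon>1/2$. The limit law can be kept (Theorem 4).

Section 2 introduces the model, and Section 3 explains what existing results leave open. Sections 4 and 5 state the results. All proofs are in the Supplementary Material that follows Section 6.

*Notation.* We write $\mathcal O(k)$ and $\mathcal{SO}(k)$ for the orthogonal and rotation groups, $\mathrm{St}(N,k)=\{U\in\mathbb R^{N\times k}:U^\top U=I_k\}$, and $J=I_n-1_n1_n^\top/n$. For $B$ of full column rank $k$, $B^+$ is the pseudoinverse, $\sigma_k(B)$ is the least singular value, and $\mathrm{pol}(B)=B(B^\top B)^{-1/2}$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_{2\to\infty}$ is the largest row norm. Positive constants $c,C$ may change from line to line. They never depend on $n$, the convention or the estimator.

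## 2. Latent Space Model and Identification Conventions

Fix $k\ge1$. Given $Z=[z_1,\dots,z_n]^\top\in\mathbb R^{n\times k}$ with $1_n^\top Z=0$, we observe a symmetric matrix $A$ with zero diagonal and independent entries

$$A_{ij}\sim p(\cdot\mid\Theta_{ij}),\qquad \Theta_{ij}=\alpha_i+\alpha_j+\langle z_i,z_j\rangle,\qquad i<j.$$

Probability and expectation given $Z$ are denoted by $\Pr_Z$ and $\mathbb E_Z$.

**Condition 1 (Edges).** The family $p(x\mid\theta)=\exp\{x\theta-\kappa(\theta)\}$ is a nondegenerate exponential family with $\kappa$ finite on $\mathbb R$. The vector $\alpha$ is deterministic, and $\|\alpha\|_\infty\le M_1$.

This covers Bernoulli, Poisson and Gaussian edges. Our lower bounds allow $\alpha$ to be known, and our estimators do not use it.

Let $\Gamma\subset\mathcal O(k)$ be a closed subgroup, representing the ambiguity that the user tolerates. A *convention* is a Borel map $R$ from centered rank-$k$ matrices to $\mathcal O(k)$ such that

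$$R(ZQ)\Gamma=Q^\top R(Z)\Gamma\qquad\text{for all }Q\in\mathcal O(k).$$

Thus the identified coordinates $ZR(Z)$ depend, up to $\Gamma$, only on $ZZ^\top$. The loss of an estimator $\tilde Z=\tilde Z(A)$ is

$$\mathcal L=\frac1n\min_{\gamma\in\Gamma}\|\tilde Z-ZR(Z)\gamma\|^2 .$$

Principal axes form a convention for the group of sign changes, and varimax is one for signed permutations. Making an anchor block triangular with positive diagonal is one for $\Gamma=\{I_k\}$. Degenerate cases may be settled by any rule that depends only on $ZZ^\top$. For $\Gamma=\mathcal O(k)$, $\mathcal L$ is the Procrustes loss.

**Condition 2 (Latent vectors).** Let $F$ be the law of $T(\xi)$, where $\xi\sim\mathcal N(0,I_k)$ and $T:\mathbb R^k\to\mathbb R^k$ is bounded and Lipschitz. Assume that $F$ has a density and mean zero, and that $T$ commutes with the symmetry group

$$H=\{h\in\mathcal O(k):F\text{ is invariant under }h\}.$$

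The matrix $Z$ is obtained by centering $n$ independent draws from $F$.

The uniform law on a ball qualifies. So does a standard Gaussian truncated to any convex body and recentered, by Caffarelli's contraction theorem [7] and uniqueness of the optimal transport map.

Our main object is the smallest risk achievable by any choice of axes:

$$\mathcal R_n(F,\Gamma)=\inf_{R}\ \inf_{\tilde Z}\ \mathbb E\,\mathcal L .$$

Both the convention and the estimator may depend on $n$ and $F$.

## 3. Gaps Between Oracle Alignment and Reported Coordinates

### 3.1. Constrained Maximum Likelihood

Let $(\hat Z,\hat\alpha)$ maximize the likelihood subject to $1_n^\top Z=0$, $\|Z\|_{2\to\infty}\le M$ and $\|\alpha\|_\infty\le M$, for a sufficiently large constant $M$. Let $\hat Z_q$ be the point of $\hat Z\mathcal O(k)$ nearest to the true $Z$.

For bounded parameters with $Z^\top Z/n$ well conditioned, Theorem 1 of [20] gives

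$$\|\hat Z_q-Z\|_{2\to\infty}\le C_\varepsilon n^{-1/2}\log n$$

with probability $1-O(n^{-\varepsilon})$, for every $\varepsilon>0$. It also gives a normal limit for any fixed set of rows. These conclusions transfer to rotation-invariant quantities such as edge means. They do not determine the behavior of the reported coordinates $\hat ZR(\hat Z)$.

### 3.2. Known Obstructions

Agterberg, Tang and Priebe [1] describe how repeated eigenvalues affect spectral embeddings. That analysis concerns one convention. Dym, Lawrence and Siegel [9] prove that point clouds have no continuous canonical form under rotations. Ellis [10] gives topological lower bounds on the dimension and measure of singular sets of data-analytic maps, including plane fitting, and studies the probability of falling near them.

These are the closest results that we know. They show that singularities exist, but they do not bound the risk of an arbitrary estimator when the parameter dimension grows as the noise shrinks. In particular, they leave open whether a convention can place its singularities where they cost only a constant factor on average.

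## 4. Optimal Rates over All Conventions

### 4.1. An Obstruction Index

Put $\mathcal M=\mathcal O(k)/\Gamma$. A *framing* of a principal $H$-bundle $P$ is a continuous map $u:P\to\mathcal M$ with $u(ph)=h^{-1}u(p)$. Informally, it chooses axes continuously along a family of configurations, each known only up to $H$.

Let $\nu=\nu(H,\Gamma)\in\{1,2,\dots,\infty\}$ be the least dimension of a finite simplicial complex that carries a principal $H$-bundle with no framing. The index is easy to compute in the usual cases.

**Proposition 1.**

(i) $\nu=1$ if and only if $\Gamma\subset\mathcal{SO}(k)$ and $H\not\subset\mathcal{SO}(k)$.

(ii) If $H$ is conjugate to a subgroup of $\Gamma$, then $\nu=\infty$.

(iii) If $\Gamma$ is finite and $H$ contains all rotations of some plane, then $\nu\le2$.

(iv) If $k=2$, $\Gamma$ is finite, and $H$ is not conjugate to a subgroup of $\Gamma$, then $\nu\le2$.

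(v) If $H=\mathcal O(k)$ and $\Gamma=\{I_j\}\times\mathcal O(k-j)$ with $1\le j\le k$, then $\nu=k-j+1$.

### 4.2. Worst-Case and Average Risk

We begin with fixed parameters.

**Theorem 1.** *Assume Condition 1, $k\ge2$, and $\Gamma$ finite. There are $c,C>0$ with the following property. For all large $n$, every convention and every estimator, some centered $Z$ with $Z^\top Z=nI_k$ and $\|Z\|_{2\to\infty}\le C$ satisfies $\Pr_Z(\mathcal L\ge c)\ge c$.*

These parameters satisfy Condition 1 of [20]. Hence the oracle rotation cannot be removed from that theorem, even if only consistency is wanted. Theorem 1 is a statistical form of the discontinuity in [9, 10], in the spirit of Dufour [8]. The bad parameters depend on the convention, and the harder question is how much they matter on average.

**Theorem 2.** *Assume Conditions 1 and 2, and let $\Gamma$ be any closed subgroup of $\mathcal O(k)$. As $n\to\infty$,*

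$$\mathcal R_n(F,\Gamma)\asymp\begin{cases}n^{-1/2},&\nu(H,\Gamma)=1,\\ n^{-1}\log n,&\nu(H,\Gamma)=2,\\ n^{-1},&\nu(H,\Gamma)\ge3.\end{cases}$$

*Each order is attained by $\hat ZR(\hat Z)$ for a suitable convention $R$.*

For a rotation-invariant law with $k\ge2$, no finite $\Gamma$ permits the oracle rate. By Proposition 1(v), one can identify $k-2$ coordinates at the oracle rate. Identifying $k-1$ costs a factor $\log n$, and identifying all $k$ costs a factor $\sqrt n$.

The following table gives examples in the plane.

| Latent law | No ambiguity | Signs | Signed permutations | $\mathcal O(2)$ |
|---|---|---|---|---|
| Uniform on a disc | $n^{-1/2}$ | $n^{-1}\log n$ | $n^{-1}\log n$ | $n^{-1}$ |
| Gaussian truncated to $[-2,2]^2$ | $n^{-1/2}$ | $n^{-1}\log n$ | $n^{-1}$ | $n^{-1}$ |
| Gaussian truncated to $[-2,2]\times[-1,1]$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

The second law is the one sampled, before whitening, in the simulations of [20]. The first two laws both have repeated eigenvalues, yet their rates differ. It is the symmetry group that determines the cost.

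**Remark 1 (Origin of the rates).** Heuristically, a convention must be singular on a set of codimension $\nu$. At distance $\rho$ from this set its axes turn at speed $1/\rho$, which suggests the risk $\mathbb E\min\{1,(n\rho^2)^{-1}\}$. The case $\nu=1$ is essentially Gaussian isoperimetry. For $\nu=2$, every dyadic scale between $n^{-1/2}$ and $1$ contributes equally.

The proof assumes no such structure. It uses the Cramér–Rao inequality with a free bias function, as in [4, 22], to bound the risk by an approximation error plus a Dirichlet energy. A dimension-free topological estimate is then applied at every scale.

## 5. Exact Constant and Tail Behavior

### 5.1. Optimality of Principal Axes in the Plane

The next result concerns Gaussian latent vectors, which are unbounded and so lie outside Condition 2.

**Theorem 3.** *Let $k=2$, $A_{ij}\sim\mathcal N(\Theta_{ij},1)$, $\|\alpha\|_\infty\le M_1$, and $\Gamma=\{\mathrm{diag}(\pm1,\pm1)\}$. Let $Z$ be obtained by centering $n$ independent draws from $F=\mathcal N(0,I_2)$. Then*

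$$\mathcal R_n(F,\Gamma)=\Big(\frac14+o(1)\Big)\frac{\log n}{n}.$$

*This is attained by the principal-axes convention with the estimator $\hat U\hat\Lambda_+^{1/2}$, where $(\hat U,\hat\Lambda)$ are the two leading eigenpairs of $JAJ$.*

The convention of [15] is therefore asymptotically optimal at a law with no eigengap at all. For the lower bound, we turn an arbitrary estimator into a random tangent vector field on the two-sphere. Its risk dominates the Ginzburg–Landau energy of this field, and the Euler characteristic of the sphere fixes the constant.

### 5.2. High-Probability Bounds and Limit Laws

We finally ask which conclusions of Theorem 1 in [20] survive when $Z$ is random.

**Theorem 4.** *Assume Conditions 1 and 2.*

*(i) Suppose $\nu=\nu(H,\Gamma)<\infty$ and fix $a>0$. For all large $n$, every convention and every estimator,*

$$\Pr\big(\mathcal L^{1/2}>a\,n^{-1/2}\log n\big)\ge c_a\,n^{-1/2}(\log n)^{-(\nu^2+\nu+1)}.$$

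*(ii) There are conventions $R=R_n$ for $\Gamma=\{I_k\}$, and hence for every $\Gamma$, such that $\tilde Z=\hat ZR(\hat Z)$ satisfies*

$$\Pr\big(\mathcal L^{1/2}>n^{-1/2}\log n\big)\le n^{-1/2+o(1)},\qquad \|\tilde Z-\hat Z_qR(Z)\|_{2\to\infty}=o_P(n^{-1/2}).$$

Part (i) applies also to the largest row error, which dominates $\mathcal L^{1/2}$. In part (ii), $\hat Z_qR(Z)$ is the oracle alignment of $\hat Z$ to the target $ZR(Z)$. Any $\sqrt n$-scale limit law for finitely many of its rows therefore holds for the observable $\tilde Z$. On average, the unavoidable cost of choosing axes lies in moments and tails.

## 6. Discussion

The removal of the eigengap in [20] relies essentially on oracle alignment. Under a symmetric latent law, the price of doing without it is governed by the index $\nu(H,\Gamma)$. Rotation-invariant targets are unaffected.

Three limitations remain. The exact constant is proved only in the planar Gaussian model with sign ambiguity. The conventions in Theorems 2 and 4 are obtained by averaging over random reference matrices, and the former uses $F$; they establish sharpness and are not proposed for routine use. Finally, we do not treat sparse networks or growing $k$.

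# Supplementary Material

Throughout, $X$ is an $n\times k$ standard Gaussian matrix. We write $Z=Z(X)=JT(X)$, with $T$ applied to each row. Then $Z(xh)=Z(x)h$ for $h\in H$, and $Z$ has rank $k$ almost surely when $n>k$. A map $u$ is *equivariant* if $u(xh)=h^{-1}u(x)$ for all $h\in H$.

We use the standard perturbation bound

$$\|\mathrm{pol}(B)-\mathrm{pol}(B')\|\le C\|B-B'\|/\sigma_k(B).\tag{1}$$

If $\hat Z$ is rank deficient, we set $R(\hat Z)=I_k$.

## A. Proof of Proposition 1

A framing is a section of the associated bundle with fiber $\mathcal M$. Extending the structure group shows that $\nu(H,\Gamma)\le\nu(H',\Gamma)$ for closed $H'\subset H$.

(i) Suppose $\Gamma\subset\mathcal{SO}(k)$ and $h\in H$ has determinant $-1$. The bundle over a circle with monodromy $h$ contains a path from $p$ to $ph$. The determinant is continuous on $\mathcal M$, and a framing would change its sign along this path. So no framing exists. In all other cases $H$ preserves a connected component of $\mathcal M$, and a bundle over a graph with path-connected fiber has a section.

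(ii) If $H\subset Q\Gamma Q^\top$, the constant map $Q\Gamma$ is a framing.

(iii) Consider the Hopf bundle $S^3\to S^2$, whose group is the circle $\{h_\phi\}$ of plane rotations. Since $S^3$ is simply connected and $\Gamma$ is finite, a framing lifts to $\tilde u:S^3\to\mathcal O(k)$. Uniqueness of path lifting gives $\tilde u(ph_\phi)=h_\phi^{-1}\tilde u(p)$. As $\phi$ runs over $[0,2\pi]$, the left side is a contractible loop. The right side is a full turn, which is not contractible in $\mathcal O(k)$.

(iv) If $H$ is infinite, use (iii). If all rotations in $H$ lie in $\Gamma$, then either (i) applies or $H$ is conjugate into $\Gamma$. So suppose that $h\in H\setminus\Gamma$ is a rotation of order $r$.

Let $\langle h\rangle$ act freely on $S^3$, and let $P$ be the preimage of the 2-skeleton of the quotient. As $P$ is simply connected, a framing lifts to $\tilde u(p)=h_{\vartheta(p)}Q_0$, with $Q_0\in\mathcal O(2)$ fixed and $\vartheta$ continuous and real. By connectedness, $\tilde u(ph)=h^{-1}\tilde u(p)\gamma$ for a single rotation $\gamma\in\Gamma$. Hence $\vartheta(ph)-\vartheta(p)$ is constant and is an angle of $h^{-1}\gamma^{\pm1}$. Summing over an orbit shows that this constant is zero. Then $h\in\Gamma$, a contradiction.

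(v) Here a framing consists of $j$ orthonormal sections of a rank-$k$ vector bundle. They exist over complexes of dimension at most $k-j$, because $\mathrm{St}(k,j)$ is $(k-j-1)$-connected. For $q=k-j+1$, take over the $q$-torus the sum of the $q$ coordinate Möbius bundles and a trivial bundle. Its Stiefel–Whitney class $w_q$ is nonzero, which excludes $j$ independent sections [17, §4]. ∎

## B. Auxiliary Lemmas

Every closed subgroup of a compact Lie group is the stabilizer of a vector in a finite-dimensional orthogonal representation [6, Chapter 0]. Choose such a vector $v_0\in V$ for $\Gamma$, and identify $\mathcal M$ with its orbit. This orbit is a compact smooth submanifold, so

$$\|Qv_0-Q'v_0\|\asymp\min_{\gamma\in\Gamma}\|Q-Q'\gamma\|.$$

For some $\tau>0$, the nearest-point projection $\mathrm{pr}$ onto $\mathcal M$ is Lipschitz on $\{v:d(v,\mathcal M)\le2\tau\}$ and commutes with $\mathcal O(k)$.

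For $B\in\mathbb R^{k\times k}$, put $\Phi(B)=\chi(\|B^\top B-I_k\|^2)\,\mathrm{pol}(B)v_0$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1/2,\infty)$. Then $\Phi$ is bounded and Lipschitz. It satisfies $\Phi(Q)=Qv_0$ and $\Phi(QB\gamma)=Q\Phi(B)$ for $Q\in\mathcal O(k)$ and $\gamma\in\Gamma$.

### B.1. A Dimension-Free Topological Estimate

Suppose $\nu<\infty$, and fix a bundle $P\to\mathcal B$ with no framing over a $\nu$-dimensional complex. Embed $\mathcal B$ linearly in a Euclidean space. It is a retract of an open neighborhood, so $P$ is the restriction of a smooth bundle over that neighborhood.

Choose finitely many local trivializations $h_a$, with $h_a(ph)=h_a(p)h$. Choose subordinate smooth functions $t_a$ with $\sum_at_a^2=1$ near $\mathcal B$. Stacking the blocks $t_ah_a$ gives a smooth map $U$ into some $\mathrm{St}(N,k)$ with

$$U(ph)=U(p)h,\qquad U^\top dU=\sum_at_a^2\,h_a^{-1}dh_a\in\mathrm{Lie}(H).\tag{2}$$

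This is the classical construction behind universal connections [18]. We use it to extend the Maurey–Pisier Gaussian rotation argument [19] from arcs to complexes. The conclusion resembles a Gaussian waist inequality [11].

**Lemma B.1.** *If $K\ge1$ and $u:\mathbb R^{n\times k}\to V$ is equivariant and $K$-Lipschitz, then*

$$\beta:=\Pr\{d(u(X),\mathcal M)>\tau\}\ge cK^{-\nu}.$$

*Proof.* Put $\psi(x)=\min\{1,(d(u(x),\mathcal M)/\tau-1)_+\}$. This function is $H$-invariant and $(K/\tau)$-Lipschitz. Let $\mathbf X$ be an $n\times N$ standard Gaussian matrix, and define $\xi(b)=\psi(\mathbf XU(p))$ for any $p$ above $b$.

If $\xi<1$ throughout $\mathcal B$, then $p\mapsto\mathrm{pr}\,u(\mathbf XU(p))$ is a framing. Hence $\max_{\mathcal B}\xi=1$ for every $\mathbf X$.

Fix $b$ and a unit direction at $b$. By (2), this direction has a lift with $U^\top\dot U=0$ and $\|\dot U\|\le C$: multiply any lift on the right by a suitable one-parameter subgroup of $H$. Then $\mathbf XU$ is standard Gaussian and independent of $\mathbf X\dot U$.

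Almost surely $\psi$ is differentiable at $\mathbf XU$, and the directional derivative of $\xi$ is $\langle\nabla\psi(\mathbf XU),\mathbf X\dot U\rangle$. Given $\mathbf XU$, this is centered Gaussian with variance at most $CK^2\,1\{\psi(\mathbf XU)>0\}$. With $r=\nu+1$, it follows that

$$\mathbb E\,\xi(b)^r\le\beta,\qquad\mathbb E\|\nabla\xi(b)\|^r\le CK^r\beta.$$

Let $\sigma$ be a simplex of $\mathcal B$, so that $\dim\sigma<r$. Apply Morrey's inequality to the copy of $\sigma$ shrunk by $1/K$ about a maximum point of $\xi$ on $\sigma$. This gives

$$\max_\sigma\xi^r\le CK^{\dim\sigma}\int_\sigma\big(\xi^r+K^{-r}\|\nabla\xi\|^r\big).$$

Summing over simplices and taking expectations yields $1\le CK^\nu\beta$. ∎

### B.2. Information Inequalities

**Lemma B.2.** *Let $S(A,Z)$ be bounded, take values in a fixed Euclidean space, and be $\lambda$-Lipschitz in $Z$. Put $g(x)=\mathbb E_ZS(A,Z)$ at $Z=Z(x)$. Then $g$ is locally Lipschitz and, almost everywhere,*

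$$\|\nabla g\|\le C\lambda+\mathrm{Lip}(T)\Big\{2\|Z\|_{\rm op}^2\max_{i<j}\kappa''(\Theta_{ij})\ \mathbb E_Z\|S-g\|^2\Big\}^{1/2}.\tag{3}$$

*This does not require $T$ to be bounded. If $T$ is bounded, $\lambda\le Cn^{-1/2}$, $\|S\|\le C$ and $\delta\ge1/n$, then for every $v$ with $\|v\|\le C$,*

$$\|\nabla g\|\le C\sqrt n\,\big\{\delta+{\Pr}_Z(\|S-v\|>\delta)\log n\big\}.\tag{4}$$

*Proof.* The score in a direction $D$ with $\|D\|=1$ is

$$\zeta_D=\sum_{i<j}\{A_{ij}-\kappa'(\Theta_{ij})\}(ZD^\top+DZ^\top)_{ij}.$$

Its squared weights sum to at most $\frac12\|ZD^\top+DZ^\top\|^2\le2\|Z\|_{\rm op}^2$.

Split an increment of $\mathbb E_ZS(A,Z)$ into the change of $S$ and the change of the law of $A$. For each coordinate $l$ and any constant $v_l$, this gives

$$\|\nabla g_l\|\le\mathrm{Lip}(T)\Big\{\lambda+\sup_D|\mathbb E_Z(S_l-v_l)\zeta_D|\Big\}.$$

Taking $v=g(x)$ and applying Cauchy–Schwarz proves (3).

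If $T$ is bounded, $\zeta_D/\sqrt n$ is uniformly sub-exponential. Every event $\mathcal A$ then satisfies

$$\mathbb E_Z|\zeta_D|1_{\mathcal A}\le C\sqrt n\,{\Pr}_Z(\mathcal A)\log n+Cn^{-1/2}.$$

Taking $\mathcal A=\{\|S-v\|>\delta\}$ proves (4). ∎

### B.3. The Oracle Rate

The following bound is standard; compare [16].

**Lemma B.3.** *Under Conditions 1 and 2, there is an event $\mathcal E$ of probability $1-O(n^{-2})$ on which $\sigma_k(Z)^2\ge cn$ and $\|\hat Z_q-Z\|\le C$.*

*Proof.* The first claim follows from Hoeffding's inequality. Let $E=A-\mathbb E_ZA$. Truncation at $C\log n$ and the norm bound for independent bounded entries [3] give $\|E\|_{\rm op}\le C\sqrt n$ with probability $1-O(n^{-2})$.

The matrix $D=\hat\Theta-\Theta$ has bounded entries and rank at most $2k+2$. Maximality of the likelihood and strong convexity of $\kappa$ on bounded intervals give

$$c(\|D\|^2-Cn)\le\langle E,D\rangle\le C\sqrt n\,\|D\|.$$

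So $\|\hat Z\hat Z^\top-ZZ^\top\|=\|JDJ\|\le C\sqrt n$. Finally, $\|\hat Z_q-Z\|\le C\|\hat Z\hat Z^\top-ZZ^\top\|/\sigma_k(Z)$ by [21, Lemma 5.4]. ∎

## C. Proofs of Theorems 1 and 2

### C.1. Proof of Theorem 1

By Proposition 1(iii), $\nu(\mathcal O(k),\Gamma)\le2$. Take $U$ as in (2) with $H=\mathcal O(k)$. For $n>N$, let $W$ be the $n\times N$ matrix with entries $W_{ia}=\sqrt2\cos\{\pi a(i-\frac12)/n\}$. Then $Z(p)=WU(p)$ is centered, satisfies $Z(p)^\top Z(p)=nI_k$, and has rows of norm at most $\sqrt{2N}$.

The map

$$u(p)=\mathbb E_{Z(p)}\Phi\big(Z(p)^\top\tilde Z/n\big)$$

is continuous. It is equivariant because the law of $A$ is unchanged by $Z\mapsto ZQ$.

Suppose $\Pr_{Z(p)}(\mathcal L\ge c)<c$ for every $p$. Then $\|u(p)-R(Z(p))v_0\|\le C\sqrt c+Cc$. For small $c$ this is at most $\tau$, so $\mathrm{pr}\circ u$ is a framing, a contradiction. ∎

### C.2. Lower Bounds in Theorem 2

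*Step 1: from coordinates to axes.* Projection onto a ball does not increase the loss, so assume $\|\tilde Z\|\le C\sqrt n$. Put $f(x)=R(Z(x))v_0$, with $f=0$ where $Z(x)$ is rank deficient. The map $f$ is bounded and equivariant.

Let $\varphi$ be a smooth cutoff, compactly supported in $(0,\infty)$ and equal to one near the spectrum of $\mathrm{Cov}(F)$. The map $\Psi(W)=\det\{\varphi(W^\top W)\}\,W^+$ is Lipschitz uniformly in $n$. Define

$$S(A,Z)=\Phi\big\{\Psi(Z/\sqrt n)\,\tilde Z/\sqrt n\big\}.\tag{5}$$

Then $S$ is $Cn^{-1/2}$-Lipschitz in $Z$, and $g=\mathbb E_ZS$ is equivariant. Outside an event of exponentially small probability, $S=\Phi(Z^+\tilde Z)$, and hence

$$\|S-f\|\le C\mathcal L^{1/2}.\tag{6}$$

*Step 2: bias and variance.* By (3),

$$\mathbb E\|S-f\|^2=\mathbb E\|g-f\|^2+\mathbb E\|S-g\|^2\ge\mathbb E\|g-f\|^2+\frac cn\,\mathbb E\|\nabla g\|^2-\frac C{n^2}.$$

Let $f_d$ and $g_d$ be the Hermite components of degree $d$, and put $a_d=\mathbb E\|f_d\|^2$. We have $\mathbb E\|\nabla g\|^2=\sum_dd\,\mathbb E\|g_d\|^2$. Minimizing over each $g_d$ gives

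$$\mathbb E\|S-f\|^2\ge c\sum_{d\ge1}\min(1,d/n)\,a_d-Cn^{-2}.\tag{7}$$

*Step 3: the obstruction at every scale.* For $0<s\le1$, let

$$\mathsf P_sf(x)=\mathbb Ef\big(e^{-s}x+\sqrt{1-e^{-2s}}\,X\big).$$

This map is equivariant. Since $f$ is bounded, it is $Cs^{-1/2}$-Lipschitz uniformly in $n$. As $f(X)\in\mathcal M$ almost surely, Lemma B.1 gives

$$\sum_d(1-e^{-sd})^2a_d=\mathbb E\|f-\mathsf P_sf\|^2\ge cs^{\nu/2}.\tag{8}$$

If $\nu=1$, take $s=1/n$. The sum in (7) is then at least $cn^{-1/2}$.

If $\nu=2$, integrate (8) against $s^{-2}ds$ over $[1/n,1]$. Since

$$\int_{1/n}^1(1-e^{-sd})^2s^{-2}\,ds\le\min(2d,n),$$

the sum in (7) is at least $cn^{-1}\log n$. In both cases, (6) transfers the bound to $\mathbb E\mathcal L$.

*Step 4: the bound $c/n$.* Inequality (7) does not use equivariance. For $i\ne j$, apply it to $S=\langle\tilde z_i,\tilde z_j\rangle$ and $f=\langle z_i,z_j\rangle$. The variance of $f$ tends to $\|\mathrm{Cov}(F)\|^2>0$, so each pair has mean squared error at least $c/n$. Sum over pairs and use $\|\tilde Z\tilde Z^\top-ZZ^\top\|^2\le Cn^2\mathcal L$. ∎

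### C.3. Upper Bounds in Theorem 2

Put $q=\min(\nu,3)$ and $N=k+4$.

*Step 1: a framing with singularities of codimension $q$.* We construct a Borel equivariant map $w:\mathrm{St}(N,k)\to\mathcal M$ and a function $\rho\ge0$ such that

$$\|w(U)-w(U')\|\le C\min\{1,\|U-U'\|/\rho(U)\},\qquad\Pr\{\rho(U)\le t\}\le Ct^q,\tag{9}$$

where the probability is for uniform $U$. The method is retraction away from a dual skeleton, familiar from the theory of Sobolev maps [5].

Triangulate smoothly the compact manifold $\mathrm{St}(N,k)/H$, whose dimension is at least $4$. Since $q-1<\nu$, there is a framing $w_0$ over the $(q-1)$-skeleton. By smooth approximation we may take it Lipschitz.

For a point $b$ with barycentric coordinates $\lambda_v$, ordered as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, put $\rho=\lambda_{(1)}-\lambda_{(q+1)}$. If $\rho\le t$, then $q+1$ coordinates lie within $t$ of one another. This proves the probability bound in (9).

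Where $\rho>0$, let $r(b)$ have coordinates proportional to $(\lambda_v-\lambda_{(q+1)})_+$. This point lies in the $(q-1)$-skeleton and in every simplex containing $b$. The local Lipschitz constant of $r$ is at most $C/\rho$.

Using a fixed smooth connection, transport $U$ along the segment from $b$ to $r(b)$, and apply $w_0$. This defines an equivariant map $w$ on $\{\rho>0\}$ with local Lipschitz constant $C/\rho$. Extend it to $\{\rho=0\}$ in any Borel equivariant way. Since $\rho$ is Lipschitz and $w$ is bounded, (9) follows.

*Step 2: moments determine the axes up to $H$.* Let $m(Z)=(n^{-1}\sum_iz_i^{\otimes l})_{l\le d}$, and let $m_F$ be its population version. A bounded law is determined by its moments, and a decreasing chain of compact Lie groups stabilizes. So for some fixed $d$, the stabilizer of $m_F$ is exactly $H$.

When $m(Z)$ lies in a small fixed tube around the orbit of $m_F$, choose a Borel $Q(Z)\in\mathcal O(k)$ such that $Q(Z)m_F$ is the nearest point of the orbit. Then $Q(ZQ')H=Q'^\top Q(Z)H$. For two such matrices with rows bounded by $M$,

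$$\min_{h\in H}\|Q(Z)-Q(Z')h\|\le C\|m(Z)-m(Z')\|\le Cn^{-1/2}\|Z-Z'\|.\tag{10}$$

*Step 3: the convention.* For $G\in\mathbb R^{n\times N}$, define $R$ by

$$R(Z)v_0=Q(Z)\,w\big(\mathrm{pol}(G^\top ZQ(Z))\big).$$

The right side is unchanged when $Q(Z)$ is replaced by $Q(Z)h$, so this is a convention. On the invariant set where it is undefined, use any other convention.

Let $G$ be standard Gaussian and independent of $(Z,A)$. The loss of $\hat ZR(\hat Z)$ is bounded, so events of probability $O(n^{-2})$ can be discarded. Condition on $(Z,A)\in\mathcal E$ with $m(Z)$ and $m(\hat Z_q)$ in the tube. By (10), there are representatives $Z^\circ=ZQ(Z)$ and $\hat Z^\circ=\hat Z_qQ(\hat Z_q)h$ with $\|Z^\circ-\hat Z^\circ\|\le C$.

Put $U=\mathrm{pol}(G^\top Z^\circ)$, $\hat U=\mathrm{pol}(G^\top\hat Z^\circ)$ and $\epsilon=\|U-\hat U\|$. Then

$$\mathcal L\le C/n+C\min\{1,\epsilon^2/\rho(U)^2\}.$$

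The least singular value of a $(k+4)\times k$ standard Gaussian matrix has a finite fourth inverse moment. So (1) and Cauchy–Schwarz give $\mathbb E_G\epsilon^2\le C/n$.

The law of $(U,\hat U)$ is invariant under simultaneous left multiplication by $\mathcal O(N)$. Hence $U$ is uniform and independent of $\epsilon$. By (9),

$$\mathbb E_G\big[\min\{1,\epsilon^2/\rho^2\}\mid\epsilon\big]\le\int_0^1\min(1,C\epsilon^qy^{-q/2})\,dy\le C\omega_q(\epsilon^2),$$

where $\omega_1(y)=\sqrt y$, $\omega_2(y)=y\log(e+1/y)$ and $\omega_3(y)=y$. These functions are increasing and concave. By Jensen's inequality, the risk averaged over $G$ is at most $C\omega_q(1/n)$. Some deterministic $G$ does at least as well. ∎

## D. Proof of Theorem 3

Here $T$ is the identity. Identify $\mathbb R^2$ with $\mathbb C$, and $\mathbb R^{n\times2}$ with $\mathbb C^n$.

### D.1. A Sharp Energy Bound

We use the following result of Ignat and Jerrard [14, Theorems 2.5 and 12.1 in the arXiv version]. On a closed oriented surface $\Sigma$, the minimum of

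$$\int_\Sigma\Big\{\tfrac12|Dv|^2+\tfrac1{4\varepsilon^2}(1-|v|^2)^2\Big\}$$

over $H^1$ tangent vector fields is $\pi|\chi(\Sigma)|\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. Here $D$ is the Levi-Civita derivative and $\chi(\Sigma)$ is the Euler characteristic.

**Lemma D.1.** *If $g:\mathbb C^n\to\mathbb C$ is Lipschitz and $g(e^{i\phi}x)=e^{2i\phi}g(x)$ for all $\phi$, then*

$$\mathbb E\|\nabla g(X)\|^2+\frac n4\,\mathbb E\big(1-|g(X)|^2\big)^2\ge\log n-C.$$

*Proof.* Let $X'$ be an independent copy of $X$. For $p=(p_1,p_2)\in S^3\subset\mathbb C^2$, put $u(p)=g(p_1X+p_2X')$ and $p^\perp=(-\bar p_2,\bar p_1)$.

The Hopf map is a Riemannian submersion from $S^3$ onto the sphere $\Sigma$ of radius $1/2$ and area $\pi$. Its horizontal space at $p$ is $\mathbb Cp^\perp$. The horizontal field $u(p)p^\perp$ is multiplied by $e^{i\phi}$ when $p$ is. It therefore descends to a tangent field $v$ on $\Sigma$, with $|v|=|u|$.

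Horizontal derivatives of $p^\perp$ lie in $\mathbb Cp$, so they have no horizontal component. Thus

$$|Dv|^2=|\partial_{p^\perp}u|^2+|\partial_{ip^\perp}u|^2.$$

For fixed $p$, the vectors $p_1X+p_2X'$ and $-\bar p_2X+\bar p_1X'$ are independent copies of $X$. Hence $\mathbb E|Dv|^2=2\,\mathbb E\|\nabla g\|^2$ at every point. Apply the cited bound with $\varepsilon=n^{-1/2}$ and $\chi(\Sigma)=2$, take expectations, and divide by $\pi$. ∎

### D.2. Lower Bound

We repeat Section C.2 while tracking constants. Write a real $2\times2$ matrix $B$ as the map $\zeta\mapsto a_1\zeta+a_2\bar\zeta$, so that $\|B\|^2=2(|a_1|^2+|a_2|^2)$. Replace $\Phi$ by

$$\Phi(B)=\frac{a_1^2+a_2^2}{\max(1,|a_1|^2+|a_2|^2)}.$$

Right multiplication by $\Gamma$ swaps or negates $(a_1,a_2)$, and so preserves $\Phi$. Left multiplication by a rotation through $\phi$ multiplies $\Phi$ by $e^{2i\phi}$. Also $|\Phi|\le1$, with equality on $\mathcal O(2)$.

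The map $\Phi$ is the projection onto the unit ball of $\mathbb C^2$, followed by a map that is 2-Lipschitz on that ball. Therefore

$$|\Phi(B)-\Phi(B')|^2\le2\|B-B'\|^2.$$

Fix a small $\epsilon>0$, and project $\tilde Z$ onto the ball of radius $2\sqrt n$. Define $S$ by (5), with $\varphi=1$ on $[1-\epsilon,1+\epsilon]$ and supported in $[1-2\epsilon,1+2\epsilon]$. Put $f=\Phi(R(Z))$ and $g=\mathbb E_ZS$. Outside an event of exponentially small probability,

$$|S-f|^2\le2\mathcal L/(1-\epsilon).$$

The function $g$ vanishes when $\|Z\|_{\rm op}^2>(1+2\epsilon)n$. So (3), with $\kappa''=1$ and $\mathrm{Lip}(T)=1$, shows that $g$ is Lipschitz and that

$$\mathbb E|S-g|^2\ge\frac{\mathbb E\|\nabla g\|^2}{2(1+3\epsilon)n}-C_\epsilon n^{-2}.$$

Since $|f|=1$ and $|g|\le1$, we also have $|g-f|^2\ge(1-|g|^2)^2/4$. Adding bias and variance and applying Lemma D.1 gives

$$\mathbb E|S-f|^2\ge\frac{\log n-C}{2(1+3\epsilon)n}-C_\epsilon n^{-2}.$$

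Hence $\liminf n\mathcal R_n/\log n\ge(1-\epsilon)/\{4(1+3\epsilon)\}$. Let $\epsilon\to0$.

### D.3. Upper Bound

Write $ZZ^\top=U\Lambda U^\top$, with $U=[u_1,u_2]$ and eigengap $\delta=\lambda_1-\lambda_2>0$. The principal-axes target is $U\Lambda^{1/2}$.

*The eigengap.* The matrix $Z^\top Z$ is Wishart with $n-1$ degrees of freedom. By its eigenvalue density, $s=\lambda_1+\lambda_2\sim\chi^2_{2n-2}$ is independent of $\delta/s$, which has density $(n-2)y(1-y^2)^{(n-4)/2}$ on $[0,1]$. So the density of $\delta$ at $t$ is at most $(n-2)\,t\,\mathbb Es^{-2}=t/\{4(n-3)\}$. Consequently,

$$\Pr(\delta\le t)\le\frac{Ct^2}n,\qquad\mathbb E[\delta^{-2};\delta\ge1]\le\frac{\log n}{8(n-3)}+\frac1n.\tag{11}$$

*The noise.* Complete the errors $A_{ij}-\Theta_{ij}$ to a symmetric matrix $W$ by adding an independent $\mathcal N(0,2)$ diagonal. Put $D=\mathrm{diag}(\Theta_{ii}+W_{ii})$, $\Xi=J(W-D)J$ and $\Pi=I_n-UU^\top$. Then $JAJ=U\Lambda U^\top+\Xi$. By orthogonal invariance, $U^\top WU$ is independent of $Z$, and its off-diagonal entry $\xi$ is standard normal.

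With probability $1-O(n^{-4})$, the following bounds hold with deterministic $o(1)$ terms:

$$\lambda_j=n(1+o(1)),\qquad\|\Xi\|_{\rm op}\le C\sqrt n,\qquad\|U^\top DU\|\le C,$$

$$u_1^\top Du_2=o(1),\qquad u_1^\top\Xi\Pi\Xi u_2=o(n).$$

The first two are standard. The third and fourth hold because $Z^\top Z/n$ and $Z^\top DZ/n$ concentrate around bounded multiples of $I_2$. For the last, $\|D\|_{\rm op}\le C\log n$, and given $Z$ the vectors $(J-UU^\top)Wu_j$, $j=1,2$, are independent standard Gaussians in dimension $n-3$.

The loss has a bounded second moment, so the complementary event contributes $O(n^{-2})$. From now on we work on the stated event, where the loss is bounded.

*The eigenvectors.* Weyl's inequality and the eigenvalue equation give $|\hat\lambda_j-\lambda_j|\le C\sqrt n$ and $\|\Pi\hat u_j\|\le Cn^{-1/2}$ for $j=1,2$. Let $y=U^\top\hat u_1$. Eliminating $\Pi\hat u_1$ yields $\hat\lambda_1y=(\Lambda+K)y$, where

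$$K=U^\top\Xi U+U^\top\Xi\Pi(\hat\lambda_1I_n-\Pi\Xi\Pi)^{-1}\Pi\Xi U.$$

The resolvent differs from $\hat\lambda_1^{-1}I_n$ by $O(n^{-3/2})$ in operator norm. With $Y=\|U^\top WU\|_{\rm op}+C$, we obtain

$$\|K\|_{\rm op}\le Y,\qquad K_{21}=\xi+o(1),\qquad\hat\lambda_1\ge\lambda_1+u_1^\top\Xi u_1\ge\lambda_1-Y.$$

By (11) and independence, the event $\{\delta<Y(\log n)^{1/4}\}$ has probability $o(n^{-1}\log n)$. Off this event, the equation $(\hat\lambda_1-\lambda_2-K_{22})y_2=K_{21}y_1$ gives

$$|y_2|\le(1+o(1))\,\frac{|\xi|+o(1)}{\delta}=o(1).$$

The matrix $U^\top\hat U$ is within $O(1/n)$ of $\mathcal O(2)$, and $\|\hat\Lambda^{1/2}-\Lambda^{1/2}\|\le C$. After choosing signs, it follows that

$$\mathcal L^{1/2}\le(\sqrt2+o(1))|y_2|+Cn^{-1/2}.$$

Since $\xi$ is independent of $\delta$, (11) gives $\mathbb E\mathcal L\le(2+o(1))\log n/(8n)$. ∎

## E. Proof of Theorem 4

### E.1. Part (i)

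Take $S$, $f$ and $g$ from Section C.2. Let $\delta=C_an^{-1/2}\log n$ with $C_a$ large, and put

$$\eta(x)={\Pr}_{Z(x)}(\|S-f(x)\|>\delta),\qquad\bar\eta=\mathbb E\eta(X).$$

By (6), it suffices to bound $\bar\eta$ from below. Since $\|g-f\|\le\delta+C\eta$, we have $\Pr(\|g-f\|>\tau/2)\le C\bar\eta$ for large $n$. By (4),

$$\|\nabla g\|\le C(1+\sqrt n\,\eta)\log n.$$

Let $X'$ be an independent copy of $X$, and put $X_t=X\cos t+X'\sin t$. For $0<\theta\le1$, define $u(X)=\mathbb E[g(X_\theta)\mid X]$. The map $u$ is equivariant and $(C/\theta)$-Lipschitz.

The velocity $\dot X_t$ is standard Gaussian and independent of $X_t$. Thus $\|\nabla g(X_t)\dot X_t\|=\|\nabla g(X_t)\|\,\xi_t$, where each conditional moment of $\xi_t$ given $X_t$ is bounded by a constant. Integrating along the path gives $\|u-g\|\le\mathbb E[I_1+I_2\mid X]$, where

$$I_1=C\log n\int_0^\theta\xi_t\,dt,\qquad I_2=C\sqrt n\log n\int_0^\theta\eta(X_t)\,\xi_t\,dt.$$

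Apply Markov's inequality with moment $\nu+1$ to the first term, and with moment one to the second. Together with Lemma B.1, this gives

$$c\theta^\nu\le\Pr(\|u-f\|>\tau)\le C\bar\eta+C(\theta\log n)^{\nu+1}+C\theta\sqrt n\,\bar\eta\log n.$$

Choose $\theta=c'(\log n)^{-(\nu+1)}$, with $c'$ so small that the middle term is at most $c\theta^\nu/2$. Then $\bar\eta\ge c\theta^\nu/(\sqrt n\log n)$, as required. ∎

### E.2. Part (ii)

The convention aligns $Z$ with the first suitable entry of a fixed list. Selecting the first accepted entry is the device of correlated sampling [13].

Let $t=\log\log n$, and let $G_1,G_2,\dots$ be independent $n\times k$ standard Gaussian matrices. Say that $Z$ *accepts* $j$ if all singular values of $B_j=\sqrt n\,Z^+G_j$ lie in $[t,t+1]$. Let $j(Z)$ be the first accepted index, and put

$$R(Z)=\mathrm{pol}(Z^\top G_{j(Z)}).$$

Acceptance is unchanged by $Z\mapsto ZQ$, so $R(ZQ)=Q^\top R(Z)$. If no index is accepted, use any other convention. Condition on $(Z,A)\in\mathcal E$, and write $\Delta=\hat Z_q-Z$.

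*The two indices agree.* On the acceptance region, $B_j$ has density at least $ce^{-Ct^2}$. The Jacobian $\prod_{l<l'}|\sigma_l^2-\sigma_{l'}^2|$ of the singular value decomposition shows that this region has volume at least $c$. So the acceptance probability is at least $n^{-o(1)}$.

Since $\|\hat Z_q^+-Z^+\|\le C/n$, the versions of $B_j$ computed from $Z$ and from $\hat Z_q$ differ by at most $\epsilon=n^{-1/2}\log n$, except with probability $O(1/n)$. If they are this close and the two decisions differ, then $\|B_j\|_{\rm op}\le t+2$ and some singular value is within $\epsilon$ of $t$ or $t+1$. The density of $B_j$ is bounded, so this has probability at most $Ct^{k^2}\epsilon$.

Considering the first index accepted by either matrix, we conclude that

$$\Pr\{j(Z)\ne j(\hat Z_q)\}\le\frac{\Pr(\text{the decisions on }G_1\text{ differ})}{\Pr(Z\text{ accepts }1)}\le n^{-1/2+o(1)}.\tag{12}$$

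*The two rotations are close.* Write $G=G_{j(Z)}=ZB/\sqrt n+G_\perp$, where $B=B_{j(Z)}$ and $Z^\top G_\perp=0$. The selection depends only on the components of the $G_j$ in the column space of $Z$. So $\Delta^\top G_\perp$ is centered Gaussian with bounded variances.

Put $\Sigma_0=Z^\top Z/n$ and $\hat\Sigma=\hat Z_q^\top Z/n$. The matrix $\hat\Sigma$ is symmetric, by the Procrustes identity that underlies [20], and $\|\hat\Sigma-\Sigma_0\|\le Cn^{-1/2}$. When the indices agree,

$$R(Z)=\mathrm{pol}(\Sigma_0B/t),\qquad R(\hat Z_q)=\mathrm{pol}\Big(\hat\Sigma B/t+\frac{\Delta^\top G_\perp}{t\sqrt n}\Big).$$

For positive definite $\Sigma$ and orthogonal $Q$, we have $\mathrm{pol}(\Sigma Q)=Q$. So the derivative of the smooth map $(\Sigma,B')\mapsto\mathrm{pol}(\Sigma B')$ in symmetric directions of $\Sigma$ vanishes when $B'\in\mathcal O(k)$. As $B/t$ is within $C/t$ of $\mathcal O(k)$, this derivative is $O(1/t)$ at $B'=B/t$. Combining this with (1) gives

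$$\|R(\hat Z_q)-R(Z)\|\le\frac{C(1+\|\Delta^\top G_\perp\|)}{t\sqrt n}.\tag{13}$$

Finally, $\tilde Z=\hat Z_qR(\hat Z_q)$. Hence $e_n:=\|\tilde Z-\hat Z_qR(Z)\|_{2\to\infty}$ is at most $M\|R(\hat Z_q)-R(Z)\|$, and $\mathcal L^{1/2}\le e_n+Cn^{-1/2}$. Averaged over the list, (12), (13) and Lemma B.3 give

$$\Pr\{e_n>(nt)^{-1/2}\}\to0,\qquad\Pr(\mathcal L^{1/2}>n^{-1/2}\log n)\le n^{-1/2+o(1)}.$$

By Markov's inequality, for each $n$ some deterministic list makes both probabilities at most three times their averages. ∎
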